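\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\ep}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\Op}{O_\prec}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eqD}{\stackrel{\mathcal D}{=}}
\newcommand{\toD}{\stackrel{\mathcal D}{\to}}

\begin{document}

\title{Nested strong representation of the Tracy--Widom limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The strong representation theorem of Bai and Hu makes a weakly convergent statistic of random matrices converge almost surely, but it does not keep the matrices nested. We ask whether nesting can be retained. For Wigner matrices whose entries have all moments, with a symmetry condition in the complex case, we construct matrices $X_1,X_2,\dots$, each having exactly the Wigner law and each a principal submatrix of the next, whose rescaled largest eigenvalues converge almost surely to the Airy point process. Given $0\le\kappa<2/3$ and $0<\gamma<\min\{1/12,\,1/3-\kappa/2\}$, this can be done with error $O(n^{-\gamma})$, and so that for every $n$ the spectra of sizes $n$ to $n+n^\kappa$ have exactly the same joint law as in the Wigner minor process. When the diagonal entries have variance one, the threshold $2/3$ is sharp, and so is the bound on $\gamma$ for $\kappa\ge1/2$. The proof rests on a representation theorem for Markov chains, which also applies to two central limit theorems. For symmetric Pareto entries of tail index below four, the largest eigenvalue has no nested representation.
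\end{abstract}

\maketitle

\section{Introduction and main results}

Skorokhod's theorem \cite{Sk}, in the form given by Dudley \cite{Du}, realizes a weakly convergent sequence of laws on a separable metric space by an almost surely (a.s.) convergent sequence of random elements. Bai and Hu \cite{BH}, building on work of Bai, Liang and Vervaat, proved a version for varying spaces. If $\mu_n$ is a law on a separable metric space $S_n$ and the image laws $\mu_n\varphi_n^{-1}$ converge weakly in a fixed separable metric space, then there are $X_n\sim\mu_n$ for which $\varphi_n(X_n)$ converges a.s. In their main applications $X_n$ is a random matrix of growing size and $\varphi_n$ is a spectral statistic. Their theorem keeps each matrix, but forgets that a large matrix contains a smaller one. This suggests a question: \emph{can the representation be chosen so that $X_n$ is a principal submatrix of $X_{n+1}$ for every $n$?}

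We study this question for the largest eigenvalues of Wigner matrices. If $X_n$ has to be the upper left corner of $X_{n+1}$, the marginals determine the joint law, and we get the Wigner minor process. Its rescaled largest eigenvalue does not converge. It decorrelates over about $n^{2/3}$ steps \cite{BCEHK} and obeys a law of fractional logarithm \cite{PZ,LFL}. Almost surely convergent couplings at the soft edge have been built from tridiagonal models \cite{RRV,Kw}, but they do not require nesting. The closest positive result concerns the unitary group. There, matrices of successive sizes can be linked by rank one perturbations so that the rescaled eigenangles converge a.s.\ \cite{BNN,MNN}; see also \cite{BO}. In that setting the natural Markov coupling already converges. Here the natural coupling diverges and has to be replaced. We show that this can be done without changing its law on any window of sizes that is polynomially shorter than the decorrelation time.

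We write $\eqD$ and $\toD$ for equality and convergence in distribution. Let $(w_{ij})_{i,j\ge1}$ be a Hermitian array with independent centered entries on and above the diagonal. The entries $w_{ij}$, $i<j$, have a common law with $\E|w_{12}|^2=1$, the diagonal entries have a common law, and all moments are finite. Either the entries are real ($\beta=1$), or $\E w_{12}^2=0$ and $w_{12}\eqD\overline{w}_{12}$ ($\beta=2$). These assumptions are in force except in Example \ref{ex3}. Put $W_n=(w_{ij})_{i,j\le n}$. For an $n\times n$ Hermitian matrix $X$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, put
\[
\hat\lambda_j(X)=n^{1/6}\big(\lambda_j(X)-2\sqrt n\big).
\]
By edge universality \cite{So99,LY}, the finite-dimensional laws of $(\hat\lambda_j(W_n))_{j\ge1}$ converge to those of the Airy$_\beta$ point process. This is a strictly decreasing random sequence tending to $-\infty$, whose first term has the Tracy--Widom law.

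Give the indices i.i.d.\ uniform marks, independent of the array, and let $Y_n$ be $W_n$ with its indices listed in increasing order of their marks. We call $(Y_n)$ the \emph{Wigner chain}. It is a Markov chain in which $Y_{n+1}$ arises from $Y_n$ by inserting a fresh row and column at a uniform position. We have $Y_n\eqD W_n$, and the spectra of the $Y_n$ form the usual minor process.

\begin{definition}
Let $\kappa\ge0$. A random sequence $(X_n)_{n\ge1}$ is a \emph{$\kappa$-copy} of a random sequence $(Y_n)_{n\ge1}$ if
\[
(X_n,X_{n+1},\dots,X_{n+\lfloor n^\kappa\rfloor})\eqD(Y_n,Y_{n+1},\dots,Y_{n+\lfloor n^\kappa\rfloor})\qquad\text{for every }n\ge1.
\]
\end{definition}

In any $\kappa$-copy of the Wigner chain, $X_n\eqD W_n$, and a.s.\ $X_n$ is obtained from $X_{n+1}$ by deleting one row and the corresponding column. Our main result therefore answers the question affirmatively.

\begin{theorem}\label{main}
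Let $0\le\kappa<2/3$ and $0<\gamma<\min\{1/12,\,1/3-\kappa/2\}$. On a suitable probability space there are a $\kappa$-copy $(X_n)$ of the Wigner chain and an Airy$_\beta$ point process $\mathfrak a_1>\mathfrak a_2>\cdots$ such that a.s., for every $j\ge1$,
\[
\hat\lambda_j(X_n)=\mathfrak a_j+O(n^{-\gamma}).
\]
The implied constant is random and depends on $j$.
\end{theorem}

The decorrelation results of \cite{BCEHK} give a converse.

\begin{theorem}\label{sharp}
Suppose also that $\E w_{11}^2=1$, and let $(X_n)$ be any $\kappa$-copy of the Wigner chain.
\begin{enumerate}
\item[(i)] If $\kappa>2/3$, then $\hat\lambda_1(X_n)$ does not converge in probability.
\item[(ii)] If $0<\kappa<2/3$, there is no random variable $Z$ for which $n^{1/3-\kappa/2}(\hat\lambda_1(X_n)-Z)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}
List the rows of the matrices in Theorem \ref{main} in their order of insertion. This gives a single infinite Hermitian array whose corners have exactly the Wigner spectral laws and whose edge converges a.s. When $\E w_{11}^2=1$ and $1/2\le\kappa<2/3$, the two theorems show that the supremum of the attainable exponents $\gamma$ is $1/3-\kappa/2$. We do not determine this supremum for $\kappa<1/2$, and we do not treat $\kappa=2/3$.
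\end{remark}

Theorem \ref{main} is deduced from a general representation theorem. For random variables $\xi_n$ and numbers $b_n>0$, write $\xi_n=\Op(b_n)$ if $\|\xi_n\|_p\le C_{p,\delta}\,n^\delta b_n$ for all $1\le p<\infty$ and $\delta>0$, uniformly in any further indices. Such bounds may be multiplied, and they are preserved by conditional expectations and by maxima over polynomially many indices.

\begin{theorem}\label{general}
Let $(Y_n)$ be a Markov chain, with $Y_n$ in a Polish space $S_n$, and let $\varphi_n=(\varphi_{n,a})_{a\ge1}:S_n\to\R^{\N}$ be measurable. Let $k_n=n^{o(1)}$ be nondecreasing positive integers, and let $\Delta_n$ consist of the first $k_n$ coordinates of $\varphi_{n+1}(Y_{n+1})-\varphi_n(Y_n)$. Fix $0<\alpha\le1/2$ and an integer $r\ge2$. Suppose that there are random $U_n\in\R^{k_n}$ and $V_n\in\R^{k_n\times k_n}$ such that
\begin{enumerate}
\item[(A)] the entries of $\Delta_n$ and $U_n$ are $\Op(n^{-\alpha})$, and those of $V_n$ are $\Op(n^{-2\alpha})$;
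\item[(B)] $\E[U_n\mid Y_{n+1}]=0$ and $\E[V_n\mid Y_{n+1}]=0$;
\item[(C)] all coefficients of degree at most $r$ of the formal power series
\[
\E\big[e^{t\cdot\Delta_n}(1+t\cdot U_n+t\cdot V_nt)\,\big|\,Y_n\big]-1,\qquad t=(t_1,\dots,t_{k_n}),
\]
are $\Op(n^{-(r+1)\alpha})$.
\end{enumerate}
If $\kappa\ge0$ and $0<\gamma<\alpha-\max\{1/(r+1),\kappa/2\}$, then there are a $\kappa$-copy $(X_n)$ of $(Y_n)$ and random variables $Z_1,Z_2,\dots$ such that
\[
\max_{a\le k_n}|\varphi_{n,a}(X_n)-Z_a|=O(n^{-\gamma})\quad\text{a.s.}
\]
\end{theorem}

Weak convergence is not assumed here; it is a consequence. The proof writes the increment of $\varphi_n$ over each block as a difference of two small noise variables, so that the increments telescope. Processes that imitate independence locally and have different limit behavior are known from counterexamples to the central limit theorem \cite{Ja,BP}. We also use the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ}. For the Wigner chain, (B) comes from the fact that a uniformly chosen diagonal entry of the resolvent has the normalized trace as its mean. Condition (C) is a cancellation to third order in $n^{-1/3}$. It is organized by an edge form of the loop equation; compare \cite{Jo,GH}.

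Section 2 contains the proofs of the three theorems. It uses three lemmas, which are proved in Section 3. Section 4 gives two further applications and a case in which no nested representation exists.

\section{Proofs of the theorems}

The letters $c,C$ denote positive constants that may change from line to line.

\subsection*{Proof of Theorem \ref{general}}
Replacing $U_n,V_n$ by their conditional expectations given $(Y_n,Y_{n+1})$ preserves (A)--(C), so we assume that they are functions of this pair. Fix $\gamma'$ with $\gamma<\gamma'<\alpha-\max\{1/(r+1),\kappa/2\}$. In Steps 1 and 2 we fix $n$ and put
\[
m=\lfloor n^\kappa\rfloor,\qquad n'=n+m\le2n,\qquad h=n^{-\gamma'},\qquad k=k_n.
\]
The choice of $\gamma'$ gives
\begin{equation}\label{small}
\sqrt m\,n^{-\alpha}/h\le n^{-c},\qquad (n^{-\alpha}/h)^{r+1}\le n^{-1-c}.
\end{equation}
In these two steps all vectors and matrices are truncated to their first $k$ coordinates, and $|\cdot|$ is the sum of the absolute values of the entries. Write $\Phi_l=\varphi_l(Y_l)$ and $\mathcal G_l=\sigma(Y_l,Y_{l+1},\dots)$.

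\smallskip\noindent\emph{Step 1: oscillation on a window.}
By (B) and the Markov property, $U_l$ and $V_l$ are reverse martingale differences: they are $\mathcal G_l$-measurable and have mean zero given $\mathcal G_{l+1}$. The linear part of (C) says that $\E[\Delta_l+U_l\mid Y_l]=\Op(n^{-(r+1)\alpha})$ for $n\le l<n'$. Thus, up to this error, $\Delta_l=(\Delta_l+U_l)-U_l$ is a forward martingale difference minus a reverse one. Apply Burkholder's inequality $\|\sum d_l\|_p\le C_p(\sum\|d_l\|_p^2)^{1/2}$, $p\ge2$, to both. Since $\sqrt m\le n^\alpha$, we obtain
\begin{equation}\label{osc}
\max_{n\le l\le n'}|\Phi_l-\Phi_n|=\Op(\sqrt m\,n^{-\alpha})=\Op(n^{-c}h).
\end{equation}

\smallskip\noindent\emph{Step 2: one block.}
Let $\rho(x)=1/(\pi\cosh x)$. We construct sequences $\xi^-,\xi^+$, each with i.i.d.\ coordinates of density $\rho$, jointly with $(Y_n,\dots,Y_{n'})$, such that $\xi^-$ is independent of $Y_n$, $\xi^+$ is independent of $Y_{n'}$, and
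\begin{equation}\label{block}
\PP\big(\Phi_{n',a}-\Phi_{n,a}\ne h(\xi_a^+-\xi_a^-)\text{ for some }a\le k\big)\le Cmn^{-1-c}.
\end{equation}

Put $K(x)=\prod_{a\le k}h^{-1}\rho(x_a/h)$. Since $|\rho^{(j)}|\le C_j\rho$ and $|\rho'|\le\rho$, for every multi-index $\nu$ we have
\begin{equation}\label{K}
|\partial^\nu K|\le C_{|\nu|}h^{-|\nu|}K,\qquad K(x+y)\le e^{|y|/h}K(x),
\end{equation}
with constants independent of $k$. For $z\in\R^k$ define $K_l(z)=K(\Phi_l-z)$ and
\begin{align*}
D_l(z)&=\sum_aU_{l,a}(\partial_aK)(\Phi_{l+1}-z)+\sum_{a,b}V_{l,ab}(\partial_a\partial_bK)(\Phi_{l+1}-z),\\
G(z)&=K_{n'}(z)+\sum_{l=n}^{n'-1}D_l(z).
\end{align*}
Then $\int G\,dz=1$, and the reverse martingale property gives
\begin{equation}\label{back}
\E[G(z)\mid Y_{n'}]=K_{n'}(z).
\end{equation}

In $K_{l+1}+D_l$, expand $K$, $\partial_aK$ and $\partial_a\partial_bK$ about $\Phi_l-z$, to orders $r$, $r-1$ and $r-2$ respectively. For $|\nu|\le r$, the coefficient of $(\partial^\nu K)(\Phi_l-z)$ is the coefficient of $t^\nu$ in $e^{t\cdot\Delta_l}(1+t\cdot U_l+t\cdot V_lt)$. By \eqref{K}, the integral remainder has $L^1(dz)$ norm at most
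\[
Ch^{-r-1}\big(|\Delta_l|^{r+1}+|U_l||\Delta_l|^r+|V_l||\Delta_l|^{r-1}\big).
\]
Hence (A), (C), \eqref{small} and $k=n^{o(1)}$ imply
\[
\E\int\big|\E[K_{l+1}+D_l\mid Y_l]-K_l\big|\,dz\le Cn^{-1-c}.
\]
Since $G-K_n=\sum_l(K_{l+1}+D_l-K_l)$, the Markov property yields
\begin{equation}\label{forward}
\E\int\big|\E[G\mid Y_n]-K_n\big|\,dz\le Cmn^{-1-c}.
\end{equation}

Next we bound the negative part $G_-$. Let $\chi_l$ be the indicator of $\{|\Phi_{l+1}-\Phi_{n'}|\le h\}$, which is $\mathcal G_{l+1}$-measurable. For fixed $x\in\R^k$, the variables
\[
d_l(x)=\chi_lD_l(\Phi_{n'}-x)/K(x)
\]
are reverse martingale differences, and $|d_l(x)|\le C(|U_l|/h+|V_l|/h^2)$ by \eqref{K}. Burkholder's inequality and \eqref{small} give $\sum_ld_l(x)=\Op(n^{-c})$, uniformly in $x$. Substitute $z=\Phi_{n'}-x$ and use $(1+y)_-\le|y|^p$ for $p\ge1$. This gives
\begin{equation}\label{neg}
\E\int G_-\,dz\le\sup_x\E\Big|\sum_ld_l(x)\Big|^p+C\sum_l\E\Big[(1-\chi_l)\Big(\frac{|U_l|}h+\frac{|V_l|}{h^2}\Big)\Big]\le Cn^{-2}.
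\end{equation}
Here $p$ is taken large, and the second term is bounded by the Cauchy--Schwarz inequality and \eqref{osc}.

Given $(Y_n,\dots,Y_{n'})$, draw $Z$ from the probability density $\widetilde G=G_+/\int G_+$. Note that $\int|\widetilde G-G|\le2\int G_-$. By \eqref{forward}, \eqref{neg} and maximal coupling conditionally on $Y_n$, we may adjoin a variable $Z^-$ whose conditional density given $Y_n$ is $K_n$, with $\PP(Z^-\ne Z)\le Cmn^{-1-c}$. Likewise \eqref{back} and \eqref{neg} give $Z^+$ whose conditional density given $Y_{n'}$ is $K_{n'}$, with $\PP(Z^+\ne Z)\le Cn^{-2}$. Set
\[
\xi^-=(\Phi_n-Z^-)/h,\qquad\xi^+=(\Phi_{n'}-Z^+)/h,
\]
and complete both to infinite sequences with fresh independent coordinates. They have the required properties.

\smallskip\noindent\emph{Step 3: joining the blocks.}
Let $n_1=1$ and $n_{j+1}=n_j+\lfloor n_j^\kappa\rfloor$. Let $\mathcal L_j$ be the law of $(Y_{n_j},\dots,Y_{n_{j+1}},\xi^-,\xi^+)$ from Step 2. The noise produced by block $j$ will be used by block $j+2$. This delay is what keeps the law exact on windows that meet two blocks.

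Start with independent $X_1\eqD Y_1$ and $\Xi_1,\Xi_2\sim\rho^{\otimes\N}$. Suppose that $X_1,\dots,X_{n_j}$ and $\Xi_1,\dots,\Xi_{j+1}$ have been constructed, and that $X_{n_j}\eqD Y_{n_j}$ and $\Xi_j,\Xi_{j+1}\sim\rho^{\otimes\N}$ are mutually independent. Given everything so far, draw $(X_{n_j+1},\dots,X_{n_{j+1}},\Xi_{j+2})$ from the conditional law of $(Y_{n_j+1},\dots,Y_{n_{j+1}},\xi^+)$ under $\mathcal L_j$, given $(Y_{n_j},\xi^-)=(X_{n_j},\Xi_j)$. Then
\begin{equation}\label{glue}
(X_{n_j},\dots,X_{n_{j+1}},\Xi_j,\Xi_{j+2})\text{ has law $\mathcal L_j$ and is independent of }\Xi_{j+1}.
\end{equation}
Under $\mathcal L_j$, the variable $\xi^+$ is independent of $Y_{n_{j+1}}$. So $X_{n_{j+1}},\Xi_{j+1},\Xi_{j+2}$ are independent, and the induction continues.

Block $j+1$ is drawn using only $X_{n_{j+1}}$ and $\Xi_{j+1}$, and $\Xi_{j+1}$ is independent of block $j$ by \eqref{glue}. Integrating out $\Xi_{j+1}$ shows that, given block $j$, block $j+1$ evolves as the chain $Y$ started at $X_{n_{j+1}}$. Hence
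\[
(X_{n_j},\dots,X_{n_{j+2}})\eqD(Y_{n_j},\dots,Y_{n_{j+2}}).
\]
If $n_j\le n<n_{j+1}$, then $n+\lfloor n^\kappa\rfloor\le n_{j+2}$. Thus $(X_n)$ is a $\kappa$-copy of $(Y_n)$.

\smallskip\noindent\emph{Step 4: convergence.}
Put $h_j=n_j^{-\gamma'}$. The bounds \eqref{block} are summable over the blocks, and $\rho$ has exponential tails. By the Borel--Cantelli lemma, a.s.\ for all large $j$ and all $a\le k_{n_j}$,
\[
\varphi_{n_{j+1},a}(X_{n_{j+1}})-\varphi_{n_j,a}(X_{n_j})=h_j(\Xi_{j+2,a}-\Xi_{j,a}),\qquad|\Xi_{j,a}|\le3\log n_j.
\]
Summation by parts gives, for large $i$, all $j>i$ and all $a\le k_{n_i}$,
\[
|\varphi_{n_j,a}(X_{n_j})-\varphi_{n_i,a}(X_{n_i})|\le Ch_i\log n_i+3\sum_{l\ge i+2}(h_{l-2}-h_l)\log n_l\le Ch_i\log n_i.
\]
The last step uses $n_l\le4n_{l-2}$ and comparison with $\int_{n_i}^\infty x^{-1-\gamma'}\log x\,dx$. So each coordinate has a limit $Z_a$ along $(n_j)$, with error $O(n_j^{-\gamma})$ uniformly in $a\le k_{n_j}$.

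Finally, \eqref{osc} also holds for the $\kappa$-copy. If $n_{i-1}\le n<n_i$, then $n_i\le n+\lfloor n^\kappa\rfloor$. Hence a.s.\ for large $n$ we have $\max_{a\le k_n}|\varphi_{n,a}(X_n)-\varphi_{n_i,a}(X_{n_i})|\le n^{-\gamma'}$. This proves the theorem.\qed

\subsection*{Proof of Theorem \ref{main}}
We apply Theorem \ref{general}, with $\alpha=1/3$ and $r=3$, to the edge Stieltjes transform
\[
s_X(\zeta)=\sum_{j=1}^n\frac1{\zeta-\hat\lambda_j(X)}-n^{1/3},\qquad\zeta\in\C\setminus\R,
\]
of an $n\times n$ matrix $X$. Put $\ep=n^{-1/3}$, $\theta=2/\beta$ and $\E_n=\E[\,\cdot\mid Y_n]$.

\smallskip\noindent\emph{Step 1: coordinates.}
Call an analytic function $f$ on $\C\setminus\R$ \emph{symmetric} if $f(\bar\zeta)=\overline{f(\zeta)}$. Let $\tau_j(f)$, $j\ge0$, be the Taylor coefficients of $x\mapsto f(i(1+x)/(1-x))$ on the unit disc, and put
\[
\Lambda f=(\Re\tau_0(f),\Im\tau_0(f),\Re\tau_1(f),\Im\tau_1(f),\dots),\qquad k_n=2\lceil\log^2(n+1)\rceil.
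\]
Compute $\tau_j$ by Cauchy's formula on $|x|=1-1/(j+2)$. For symmetric $f$ this gives $(\Lambda f)_a=\int f\,d\nu_a$. Here $\nu_a$ is a complex measure of total variation at most $e$, supported in $\{|\zeta|\le a+3,\ |\Im\zeta|\ge1/(a+3)\}$, whose reflection in $\R$ is its complex conjugate. We take $\varphi_n(X)=\Lambda s_X$.

For random analytic functions, $\Op$ bounds are understood to be uniform on
\begin{equation}\label{domain}
\{\zeta:\ |\zeta|\le\log^A(n+2),\ |\Im\zeta|\ge\log^{-A}(n+2)\}
\end{equation}
for each fixed $A$. By Cauchy's formula on a larger such domain, they pass to derivatives and to divided differences $f[\om_1,\dots,\om_j]$ of fixed order. They also pass to the integrals against $\nu_a$, $a\le k_n$.

\smallskip\noindent\emph{Step 2: one insertion.}
Let $I$ be the position of the inserted row in $Y_{n+1}$. It is uniform and independent of $Y_{n+1}$. Let $w_0$ be the new diagonal entry and $w\in\C^n$ the rest of the new column; these are independent of $Y_n$. Define
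\begin{gather*}
B(\om)=\big(\om-n^{1/6}(Y_n-2\sqrt n)\big)^{-1},\qquad\hat B(\om)=\big(\om-n^{1/6}(Y_{n+1}-2\sqrt n)\big)^{-1},\\
s=s_{Y_n}=\tr B-\ep^{-1},\qquad\hat s=\tr\hat B-\ep^{-1},\\
Q=w^*Bw-\tr B+\ep^{1/2}w_0,\qquad P=s+Q.
\end{gather*}
We abbreviate $s_1=s(\om_1)$, $Q_1=Q(\om_1)$, $s_{12}=s[\om_1,\om_2]$, $s_{112}=s[\om_1,\om_1,\om_2]$, and so on. Lemma \ref{moments} shows that $s$ and $Q$ are $\Op(1)$ and that
\begin{equation}\label{mom}
\E_nQ=0,\qquad\E_nQ_1Q_2=-\theta s_{12}+\Op(\ep),\qquad\E_nQ_1Q_2Q_3=2\theta^2s_{123}+\Op(\ep).
\end{equation}

Schur's formulas for the inverse and the determinant give
\[
F:=\ep^2/\hat B_{II}=1-\ep P+\ep^2\om,\qquad\hat s=s+F'/F.
\]
Since $F=1+\Op(\ep)$ and $|F|\ge\ep^2|\Im\om|$, we have $1/F=\Op(1)$. Therefore
\begin{align}
1/F&=1+\ep P+\ep^2(P^2-\om)+\ep^3(P^3-2\om P)+\Op(\ep^4),\notag\\
\hat s&=s+\big[-\ep P+\ep^2(\om-\tfrac12P^2)+\ep^3(\om P-\tfrac13P^3)\big]'+\Op(\ep^4).\label{shat}
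\end{align}
Now put
\[
J=\ep^{-2}\Big(\hat B_{II}-\frac{\tr\hat B}{n+1}\Big)=\frac1F-\frac{1+\ep\hat s}{1+\ep^3}.
\]
Averaging over $I$ gives the exact identity
\begin{equation}\label{Jzero}
\E[J(\om)\mid Y_{n+1}]=0,
\end{equation}
and the two expansions give
\begin{equation}\label{J}
J=\ep Q+\ep^2(P^2+P'-\om)+\ep^3(P^3+PP'-2\om P)+\Op(\ep^4).
\end{equation}

We must also account for the change of scaling from $n$ to $n+1$. Let
\[
\sigma=(1+1/n)^{-1/6}=1-\tfrac16\ep^3+O(\ep^6),\qquad d=2n^{1/6}(\sqrt{n+1}-\sqrt n)=\ep+O(\ep^4).
\]
Then $s_{Y_{n+1}}(\zeta)=\sigma\hat s(\sigma\zeta+d)+\sigma n^{1/3}-(n+1)^{1/3}$. With the right sides evaluated at $\om=\zeta+\ep$, it follows that
\begin{align*}
s_{Y_{n+1}}(\zeta)&=\hat s-\tfrac12\ep^2-\tfrac16\ep^3(\om s)'+\Op(\ep^4),\\
s_{Y_n}(\zeta)&=s-\ep s'+\tfrac12\ep^2s''-\tfrac16\ep^3s'''+\Op(\ep^4).
\end{align*}
By \eqref{shat}, $s_{Y_{n+1}}(\zeta)-s_{Y_n}(\zeta)=H'(\zeta+\ep)+\Op(\ep^4)$, where
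\begin{equation}\label{H}
H=-\ep Q+\tfrac12\ep^2(\om-P^2-s')+\ep^3\big(\om P-\tfrac13P^3+\tfrac16s''-\tfrac16\om s\big).
\end{equation}

\smallskip\noindent\emph{Step 3: the choice of $U_n$ and $V_n$.}
Let
\[
\ell f=\sum_{a\le k_n}t_a\int f'(\zeta+\ep)\,\nu_a(d\zeta),
\]
and let $\ell_i$ denote $\ell$ acting in the variable $\om_i$. Note that $\ell$ annihilates constants. From now on we discard monomials in $t$ of degree at least four, and read $\Op$ bounds coefficient by coefficient. We have $u:=t\cdot\Delta_n=\ell H+\Op(\ep^4)$. Define the vector $U_n$ and the symmetric matrix $V_n$ by
\begin{equation}\label{UV}
t\cdot U_n=\frac12\ell J-\frac\ep6\,\ell\big(\hat sJ+(1-\theta)J'\big),\qquad t\cdot V_nt=-\frac{\theta\ep}6\,\ell_1\ell_2J[\om_1,\om_2].
\end{equation}
They are real because $J$ and $\hat s$ are symmetric. Condition (A) follows from \eqref{J} and \eqref{H}. Condition (B) follows from \eqref{Jzero}, since $\hat s$ is a function of $Y_{n+1}$.

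To check (C), introduce
\begin{align*}
M_1&=\ell\big(s^3+3(1-\theta)ss'+(\theta^2-\tfrac32\theta+1)s''-\om s\big),\\
M_2&=\theta\,\ell_1\ell_2\big(s_1s_{12}+(1-\theta)s_{112}\big),\qquad M_3=\theta^2\ell_1\ell_2\ell_3s_{123}.
\end{align*}
We first treat the term $\frac12\ell J$ in \eqref{UV}. Adding \eqref{J} and \eqref{H} gives
\begin{align*}
2H+J&=-\ep Q+\ep^2Q'+\tfrac13\ep^3(P^3+3PP'+s''-\om s)+\Op(\ep^4),\\
H+J&=\ep^2\big(sQ+\tfrac12Q^2+Q'+\tfrac12(s^2+s'-\om)\big)+\Op(\ep^3).
\end{align*}
In particular $v:=u+\ell J=\Op(\ep^2)$, so that
\[
e^u(1+\tfrac12\ell J)-1=\tfrac12\big(u+v+uv-\tfrac16u^3\big)+\Op(\ep^4).
\]
By \eqref{mom} and its derivatives, the following hold up to errors $\Op(\ep)$:
\begin{gather*}
\E_nP^3=s^3-3\theta ss'+\theta^2s'',\qquad\E_nPP'=ss'-\tfrac12\theta s'',\\
\E_nQ_1^2Q_2=2\theta^2s_{112},\qquad\E_nQ_1'Q_2=-\theta s_{112}.
\end{gather*}
Since $u=-\ep\,\ell Q+\Op(\ep^2)$, we obtain, up to errors $\Op(\ep^4)$,
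\[
\E_n(u+v)=\tfrac13\ep^3M_1,\qquad\E_nuv=\ep^3M_2,\qquad\E_nu^3=-2\ep^3M_3.
\]
Consequently
\begin{equation}\label{first}
\E_n\big[e^u(1+\tfrac12\ell J)\big]-1=\tfrac16\ep^3(M_1+3M_2+M_3)+\Op(\ep^4).
\end{equation}

The main term here has order $1/n$, which is not summable. The remaining terms in \eqref{UV} were chosen to cancel it. Put
\[
T(\om)=s^2+(1-\theta)s'-\om+\theta\,\ell_3s[\om,\om_3].
\]
This is the expression that occurs in the loop equation. From \eqref{mom}, \eqref{J} and $\hat s=s-\ep P'+\Op(\ep^2)$ we get
\[
\E_n[e^uJ]=\ep^2T+\Op(\ep^3),\qquad\E_n[e^u\hat sJ]=\ep^2\big(sT+\tfrac12\theta s''\big)+\Op(\ep^3).
\]
Thus the remaining terms contribute to the series in (C) the amount
\begin{equation}\label{second}
-\tfrac16\ep^3\Big\{\ell\big(sT+\tfrac12\theta s''+(1-\theta)T'\big)+\theta\,\ell_1\ell_2T[\om_1,\om_2]\Big\}+\Op(\ep^4).
\end{equation}
We have
\begin{align*}
T'(\om)&=2ss'+(1-\theta)s''-1+\theta\,\ell_3s[\om,\om,\om_3],\\
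T[\om_1,\om_2]&=(s_1+s_2)s_{12}+(1-\theta)(s_{112}+s_{122})-1+\theta\,\ell_3s_{123}.
\end{align*}
Since $\frac12\theta+(1-\theta)^2=\theta^2-\frac32\theta+1$, the first term in the braces of \eqref{second} equals $M_1+M_2$. By the symmetry of $\ell_1\ell_2$, the second equals $2M_2+M_3$. So \eqref{first} and \eqref{second} add up to $\Op(\ep^4)$, which is (C).

\smallskip\noindent\emph{Step 4: the eigenvalues.}
Choose $\gamma'$ with $\gamma<\gamma'<\min\{1/12,1/3-\kappa/2\}$. Theorem \ref{general} gives a $\kappa$-copy $(X_n)$ along which the first $k_n$ coordinates of $\Lambda s_{X_n}$ are a.s.\ within $O(n^{-\gamma'})$ of their limits. Since $\Im s_{X_n}<0$ on the upper half-plane, Carath\'eodory's inequality gives $|\tau_j(s_{X_n})|\le2|\Im s_{X_n}(i)|\le2n$ for $j\ge1$. Lemmas \ref{taylor} and \ref{poles} now show that a.s.\ the measures
\[
\Pi_n=\sum_j\delta_{\hat\lambda_j(X_n)}
\]
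converge vaguely to a point measure $\Pi$, and that each simple atom of $\Pi$ is approached at rate $O(n^{-\gamma})$. As $X_n\eqD W_n$, edge universality identifies $\Pi$ as an Airy$_\beta$ point process $\sum_j\delta_{\mathfrak a_j}$.

It remains to match the labels, that is, to exclude eigenvalues escaping to $+\infty$. Fix $x\in\R$ that is a.s.\ not an atom of $\Pi$. There is a random $\delta>0$ such that $\Pi_n[x-\delta,x+\delta]=0$ for large $n$. Because the matrices are nested, Cauchy interlacing gives
\[
\hat\lambda_j(X_{n+1})\ge(\hat\lambda_j(X_n)-d)/\sigma,
\]
where $d\to0$ and $\sigma\to1$. Hence $\Pi_n(x,\infty)$ is eventually nondecreasing. Its limit is at least $\Pi(x,\infty)$ by vague convergence, and has the same law as $\Pi(x,\infty)$ by edge universality. The two are therefore equal a.s. Taking $x$ in a countable dense set gives $\hat\lambda_j(X_n)\to\mathfrak a_j$ for every $j$, with the rate already obtained.\qed

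\subsection*{Proof of Theorem \ref{sharp}}
A $\kappa$-copy is also a copy for every smaller exponent, so we may assume $\kappa<1$. Put $m=\lfloor n^\kappa\rfloor$ and $n'=n+m$. The spectra of $X_n,X_{n'}$ have the same joint law as those of $W_n,W_{n'}$.

For $2/3<\kappa<1$, Theorem 2.2(a) of \cite{BCEHK} says that $\hat\lambda_1(W_n)$ and $\hat\lambda_1(W_{n'})$ are asymptotically independent. Their common limit law is nondegenerate, so their difference does not tend to zero in probability. This proves (i).

For $0<\kappa<2/3$, Theorem 2.4(a) of \cite{BCEHK} says that
\[
m^{-1/2}\big\{\sqrt{n'}\,\big(\lambda_1(W_{n'})-\lambda_1(W_n)\big)-m\big\}\toD N(0,2/\beta).
\]
Substitute $\lambda_1(W_n)=2\sqrt n+n^{-1/6}\hat\lambda_1(W_n)$, and likewise for $n'$. The variables $\hat\lambda_1(W_n)$ are tight, and $2\sqrt{n'}(\sqrt{n'}-\sqrt n)=m+O(m^2/n)=m+o(\sqrt m)$. Hence
\[
n^{1/3-\kappa/2}\big(\hat\lambda_1(X_{n'})-\hat\lambda_1(X_n)\big)\toD N(0,2/\beta),
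\]
which proves (ii).\qed

\section{Some lemmas}

Let $R(z)=(z-W_n/\sqrt n)^{-1}$, and let $g(z)$ be the integral of $(z-x)^{-1}$ against the semicircle law on $[-2,2]$, so that $g+1/g=z$. We use two known estimates. The local semicircle law \cite{EYY}, in the form of \cite[Theorem 2.6]{BK}, states that for fixed $c>0$,
\begin{equation}\label{local}
R_{ij}(z)=g(z)\delta_{ij}+\Op\Big(\sqrt{\frac{|\Im g(z)|}{n\eta}}+\frac1{n\eta}\Big)
\end{equation}
uniformly for $|z|\le1/c$ and $\eta=|\Im z|\ge n^{-1+c}$. It is stated there as a high probability bound, which implies our moment bound because $\|R\|\le1/\eta$. Also, for $w$ as in Section 2 and a deterministic matrix $A$,
\begin{equation}\label{quad}
\|w^*Aw-\tr A\|_p\le C_p(\tr AA^*)^{1/2};
\end{equation}
see \cite[Lemma B.26]{BS}.

\begin{lemma}\label{moments}
In the notation of the proof of Theorem \ref{main}, we have $s=\Op(1)$ and $Q=\Op(1)$, and \eqref{mom} holds.
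\end{lemma}

\begin{proof}
The matrix $B(\om)$ has the law of $\ep^2R(2+\ep^2\om)$, and $g(z)=1+O(|z-2|^{1/2})$ near $2$. So \eqref{local} gives $B_{ij}=\ep^2\delta_{ij}+\Op(\ep^3)$ on the domains \eqref{domain}. As $n\ep^3=1$, it follows that $s=\Op(1)$. Split $Q=Q^o+Q^d$, where
\[
Q^o=\sum_{i\ne j}B_{ij}\bar w_iw_j,\qquad Q^d=\sum_iB_{ii}(|w_i|^2-1)+\ep^{1/2}w_0.
\]
Both are centered under $\E_n$, and \eqref{quad} gives $Q^o=\Op(1)$ and $Q^d=\Op(\ep^{1/2})$. Thus any product with at least two factors $Q^d$ contributes $\Op(\ep)$ to \eqref{mom}.

Write $B^{(i)}=B(\om_i)$. These matrices commute, and they are symmetric when $\beta=1$. We have $\E_nQ_1^oQ_2^d=0$ and
\[
\E_nQ_1^oQ_2^o=\theta\sum_{i\ne j}B^{(1)}_{ij}B^{(2)}_{ji}=\theta\tr B^{(1)}B^{(2)}+\Op(\ep).
\]

In a third moment, a term can be nonzero only if each index occurs in at least two of the factors $w_i$, $\bar w_i$, $|w_i|^2-1$. For $\E_nQ_1^dQ_2^oQ_3^o$ there are five such factors, hence at most two distinct indices. The sum is $\Op(n^2\ep^8)=\Op(\ep^2)$. For $\E_nQ_1^oQ_2^oQ_3^o$, the terms with at most two distinct indices contribute $\Op(n^2\ep^9)$. In the other nonzero terms, the three index pairs form a triangle. There are eight pairings of this kind in the real case and two in the complex case, so these terms give
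\[
2\theta^2\sum_{i,j,l\text{ distinct}}B^{(1)}_{ij}B^{(2)}_{jl}B^{(3)}_{li},
\]
averaged over the two orders of $B^{(2)},B^{(3)}$. Removing the restriction on the indices costs $\Op(n^2\ep^8+n\ep^6)=\Op(\ep^2)$. Finally, the spectral theorem gives $\tr B^{(1)}B^{(2)}=-s_{12}$ and $\tr B^{(1)}B^{(2)}B^{(3)}=s_{123}$.
\end{proof}

The other two lemmas are deterministic.

\begin{lemma}\label{taylor}
Let $f_n$ be symmetric analytic functions with $|\tau_j(f_n)|\le4n$ for $j\ge1$, and let $k_n=2\lceil\log^2(n+1)\rceil$. Suppose that $\max_{a\le k_n}|(\Lambda f_n)_a-z_a|=O(n^{-\gamma})$ for some numbers $z_a$ and some $\gamma>0$. Then there is an analytic $f$ with $f_n-f=O(n^{-\gamma})$ uniformly on each compact subset of $\C\setminus\R$.
\end{lemma}

\begin{proof}
Let $\tau_j=\lim_n\tau_j(f_n)$. Comparing with $\tau_j(f_n)$ at $n=\lceil e^{\sqrt{j+1}}\rceil$ gives $|\tau_j|\le Ce^{\sqrt j}$. So these are the coefficients of a symmetric analytic function $f$. On $|x|\le\varrho<1$, the two power series differ by at most
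\[
\frac{Cn^{-\gamma}}{1-\varrho}+\sum_{j\ge k_n/2}(4n+Ce^{\sqrt j})\varrho^j=O(n^{-\gamma}).\qedhere
\]
\end{proof}

\begin{lemma}\label{poles}
Let $\Pi_n$ be finite integer-valued measures on $\R$, let $b_n\in\R$, and put $f_n(\zeta)=b_n+\int(\zeta-x)^{-1}\Pi_n(dx)$. Suppose that $f_n-f=O(n^{-\gamma'})$ uniformly on each compact subset of $\C\setminus\R$, where $\gamma'>0$. Then $\Pi_n$ converges vaguely to a locally finite integer-valued measure $\Pi$. If $\Pi\{y\}=1$, the atom $y_n$ of $\Pi_n$ nearest to $y$ satisfies $y_n-y=O(n^{-\gamma})$ for every $\gamma<\gamma'$.
\end{lemma}

\begin{proof}
The numbers $-\Im f_n(i)=\int(1+x^2)^{-1}\Pi_n(dx)$ are bounded. Vague convergence follows from the continuity theorem for the Herglotz representation, and a vague limit of integer-valued measures is integer-valued.

Choose $\varrho>0$ so that $\Pi$ has no other atom within distance $5\varrho$ of $y$. For large $n$, the atom $y_n$ is simple, is within $\varrho/2$ of $y$, and is the only atom of $\Pi_n$ within $4\varrho$ of $y$. The identity
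\[
f_n(\zeta)-f_n(i)=\int\frac{i-\zeta}{(\zeta-x)(i-x)}\,\Pi_n(dx)
\]
then shows that the $f_n$ are uniformly bounded on the annulus $3\varrho/4<|\zeta-y|<7\varrho/2$. By Vitali's theorem they converge there to an analytic extension of $f$.

Let $\Gamma$ be the circle $|\zeta-y|=2\varrho$. Given $\delta\in(0,1)$, choose a strip around $\R$ that contains at most a fraction $\delta$ of any circle of radius $\varrho$. For $\zeta\in\Gamma$, the submean inequality on the circle of radius $\varrho$ about $\zeta$ gives
\[
\log|f_n(\zeta)-f(\zeta)|\le-(1-\delta)\gamma'\log n+C,
\]
uniformly in $\zeta$. The result follows from $y_n=(2\pi i)^{-1}\oint_\Gamma\zeta f_n(\zeta)\,d\zeta$ and $y_n\to y$.
\end{proof}

\section{Applications}

For central limit theorems, Theorem \ref{general} takes a simpler form. Let $\alpha=1/2$, $r=2$ and $V_n=0$. The quadratic term of the series in (C) is the conditional mean of $\frac12(t\cdot\Delta_n)\,t\cdot(\Delta_n+2U_n)$. So, given (A), condition (C) follows from
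\begin{equation}\label{simple}
\Delta_n+2U_n=\Op(n^{-1}),\qquad\E[\Delta_n+U_n\mid Y_n]=\Op(n^{-3/2}).
\end{equation}
In the first two examples we fix $0\le\kappa<1$ and $0<\gamma<\min\{1/6,(1-\kappa)/2\}$.

\begin{example}[Sums]
Consider a centered law on $\R^k$ with all moments finite. Let $Y_n$ be an i.i.d.\ sample of size $n$ from it, grown by inserting a fresh observation at a uniform position, and let $\varphi_n$ be the sum divided by $\sqrt n$. Then there is a $\kappa$-copy along which $\varphi_n(X_n)$ converges a.s.\ to a Gaussian vector, with error $O(n^{-\gamma})$.
\end{example}

\begin{proof}
Let $x$ be the new observation and $\bar x$ the mean of all $n+1$ observations. Then $U_n=-(x-\bar x)/(2\sqrt n)$ satisfies (B). Up to errors $\Op(n^{-3/2})$,
\[
\Delta_n=\frac x{\sqrt n}-\frac{\varphi_n(Y_n)}{2n},\qquad U_n=-\frac x{2\sqrt n}+\frac{\varphi_n(Y_n)}{2n}.
\]
So (A) and \eqref{simple} hold. The central limit theorem identifies the limit.
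\end{proof}

The last example in \cite{BH} concerns the fluctuations of the Stieltjes transform of a Wigner matrix, whose Gaussian limit was found by Bai and Yao \cite{BY}. This limit also has a nested representation.

\begin{example}[The Stieltjes transform process]
For an $n\times n$ matrix $X$ put
\[
f_X(z)=\tr(z-X/\sqrt n)^{-1}-ng(z).
\]
There are a $\kappa$-copy $(X_n)$ of the Wigner chain and a random analytic function $f_\infty$ such that a.s.\ $f_{X_n}-f_\infty=O(n^{-\gamma})$ uniformly on each compact subset of $\C\setminus\R$. The same then holds for every derivative.
\end{example}

\begin{proof}
Take $\varphi_n(X)=\Lambda f_X$ and $k_n$ as in Lemma \ref{taylor}, and write $f=f_{Y_n}$. By rigidity \cite[Theorem 2.9]{BK}, $\lambda_j(W_n)/\sqrt n$ is within $\Op(n^{-2/3}\min\{j,n+1-j\}^{-1/3})$ of the corresponding semicircle quantile. Hence $f=\Op(1)$ on the domains \eqref{domain}. With $R=(z-Y_n/\sqrt n)^{-1}$, put
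\[
q=n^{-1/2}w_0+n^{-1}(w^*Rw-\tr R),\qquad F=1/g-f/n-q.
\]
Then $\E_nq=0$, and $q=\Op(n^{-1/2})$ by \eqref{quad}. By Schur's formulas, $(z-Y_{n+1}/\sqrt n)^{-1}$ has $(I,I)$ entry $1/F$ and trace $ng+f+F'/F$. Thus
\[
J=\frac1F-\frac{ng+f+F'/F}{n+1}
\]
has mean zero given $Y_{n+1}$. Using $g+1/g=z$ and $g'=g^2/(g^2-1)$, we find
\[
\frac J{2g}=\frac{gq}2+\frac{g^2q^2}2+\frac1n\Big[\Big(g-\frac z2\Big)f+\frac{g^2}{2(g^2-1)}\Big]+\Op(n^{-3/2}).
\]

Next, with $b=\sqrt{1+1/n}$,
\begin{align*}
f_{Y_{n+1}}(z)&=b\,(ng+f+F'/F)(bz)-(n+1)g(z),\\
nb\,g(bz)&=ng+\tfrac12(zg)'+\tfrac1{8n}(z^2g'-zg)'+\Op(n^{-2}),\\
b\,f(bz)&=f+\tfrac1{2n}(zf)'+\Op(n^{-2}),\\
b\,(F'/F)(bz)&=-g'/g-\big(gq+\tfrac12g^2q^2+\tfrac1ngf+\tfrac1{2n}zg'/g\big)'+\Op(n^{-3/2}).
\end{align*}
The terms of order one cancel because $\frac12(zg)'=g+g'/g$. So $f_{Y_{n+1}}-f=H'+\Op(n^{-3/2})$, where
\[
H=-gq-\frac{g^2q^2}2+\frac1n\Big[\Big(\frac z2-g\Big)f-\frac{g^2+1}{4(g^2-1)}\Big].
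\]
Therefore
\[
H+\frac Jg=\Op(n^{-1}),\qquad H+\frac J{2g}=-\frac{gq}2+\frac1{4n}+\Op(n^{-3/2}).
\]
Let $U_n$ consist of the first $k_n$ coordinates of $\Lambda\big((J/(2g))'\big)$. Differentiation removes the constant $1/(4n)$, so (A), (B) and \eqref{simple} hold. Carath\'eodory's inequality, applied to the two terms of $f_X$ separately, gives $|\tau_j(f_X)|\le4n$ for $j\ge1$. Theorem \ref{general} and Lemma \ref{taylor} finish the proof.
\end{proof}

Finally, weak convergence alone does not give a nested representation, even for the largest eigenvalue.

\begin{example}[Heavy tails]\label{ex3}
Let $w_{ij}$, $i\le j$, be i.i.d.\ real symmetric variables with $\PP(|w_{ij}|>x)=x^{-p}$ for $x\ge1$, where $0<p<4$. Put $b_n=(n(n+1)/2)^{1/p}$. By \cite{So04,ABP}, $\PP(\lambda_1(W_n)\le b_nx)\to\exp(-x^{-p})$ for $x>0$, so the theorem of Bai and Hu applies. But if $X_n\eqD W_n$ and $X_n$ is a principal submatrix of $X_{n+1}$ for every $n$, then $\lambda_1(X_n)/b_n$ does not converge in probability.
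\end{example}

\begin{proof}
Let $L_n$ be the largest modulus of an entry of $X_n$. Testing on vectors with at most two nonzero coordinates gives $\lambda_1(X_n)\ge L_n-2\max_i|(X_n)_{ii}|$. The last term is $o(b_n)$ in probability, and $L_n/b_n$ has the same limit law as $\lambda_1(X_n)/b_n$. Hence $(\lambda_1(X_n)-L_n)/b_n\to0$ in probability.

If $\lambda_1(X_n)/b_n$ converged in probability, we would get $L_{2n}/L_n\to4^{1/p}$ in probability. By nesting, with probability tending to one, $X_{2n}$ would then have an entry with modulus in $(5^{-1/p}L_{2n},L_{2n})$. However, the variables $p\log|w_{ij}|$, $i\le j\le2n$, are i.i.d.\ standard exponentials, so the gap between the two largest is standard exponential. The event therefore has probability $4/5$ for every $n$, a contradiction.
\end{proof}

\end{document}
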